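# Multi-Resource VNF Deployment: Tight Limits of Slot and Matroid Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zheng et al. deploy virtualized network functions (VNFs) with $d$ resource types at no more than the optimal cost, loading each platform to at most $d+1$ times its capacity. Their algorithm packs an LP solution into slots and then computes a minimum-cost matching. We determine how far this method can be improved. Each platform may use arbitrary slots, or any matroid whose polytope contains its share of the LP solution, chosen without seeing the costs on other platforms. Suppose that no VNF needs more than a fraction $\rho\le1$ of any capacity. We prove that the best load factor of such a rule is $\Theta(1+d/\log(2d/\rho))$. For slots and for linear matroids, the best factor at $\rho=1$ is $(1\pm o(1))\,d/\ln d$. For every fixed $d$, the best factor is $1+\Theta(\rho^{1/d})$. All upper bounds are attained with slots. The lower bounds concern this class of rules only. They need no complexity assumption and hold for randomized rules.

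**Index Terms**—Network function virtualization, generalized assignment, LP rounding, matroid, lower bound

## 1 Introduction

A VNF consumes several resources at once, and in a heterogeneous cloud its demands and its cost depend on the platform that hosts it. Zheng et al. [1] formulate this as the multi-resource VNF deployment problem (MVDP). Their offline algorithm extends the rounding of Shmoys and Tardos [2]. Each platform sorts its fractionally assigned VNFs by an *average function*, the sum of the normalized demands, and cuts the list into unit slots. A minimum-cost matching of VNFs to slots then gives a $(1,d+1)$-bicriteria approximation.

The method has a useful structure. Each platform settles its capacity constraints by itself, and a single exact optimization handles the costs afterwards. However, the average function reduces $d$ numbers to one, so one may suspect that it causes the factor $d$. We could sort by a better key or cluster similar VNFs. We could replace the slots by nested quotas or by a flow network. We could even give each platform an arbitrary matroid, since matroid intersection preserves the cost just as matching does.

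In this paper, we determine what all these changes can achieve. We consider rules in which each platform chooses a matroid whose polytope contains its fractional share, without seeing the costs on other platforms. We write $\rho$ for a bound on the ratio of any demand to the corresponding capacity. We make three contributions.

First, we prove two lower bounds for arbitrary matroids. Every such rule has load factor $\Omega(d/\log(2d/\rho))$, and every such rule has load factor at least $1+\rho^{1/d}/(600d^2)$. Iterative LP relaxation, which lies outside the class, achieves $1+2d\rho$. At $\rho=1/d^2$ it has load $1+o(1)$, whereas every matroid rule has load $\Omega(d/\log d)$. With just CPU and memory, matroid rules overbook by $\Omega(\sqrt\rho)$ where $O(\rho)$ is possible.

Our second contribution is the leading constant for linear matroids, which include those defined by slots, nested quotas and flow networks. We prove an entropy inequality for linear matroids on product spaces and derive the lower bound $(1-o(1))\,d/\ln d$.

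Our third contribution is a pair of slot constructions that match these bounds. Thus the factor $d+1$ of [1] can be divided by $(1-o(1))\ln d$ by changing only the slots. Arbitrary matroids gain at most a further constant factor.

## 2 Related Work

For one resource, the factor 2 is due to Lenstra, Shmoys and Tardos [3] and, with costs, to Shmoys and Tardos [2]. Azar, Panigrahi and Vardi [4] recently showed that it is optimal under the Almost-Exponential Time Hypothesis. For vector jobs, a factor $d+1$ also appears in the work of Azar and Epstein [5] on norms of machine loads.

Other techniques beat $d+1$. Harris and Srinivasan [6] obtain $O(\log d/\log\log d)$ on unrelated machines without costs. Sandeep [7] proves hardness $(\log d)^{1-\varepsilon}$ when $d$ is part of the input, unless NP has zero-error quasi-polynomial algorithms. For small demands there is iterative relaxation, as used by Bonifaci and Wiese [8]. In a basic LP solution, some constrained platform has at most $2d$ fractional VNFs. Fixing the integral variables, dropping that platform's constraints and repeating gives load $1+2d\rho$ at no extra cost.

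These algorithms show that a nearly linear barrier for slot rounding cannot come from the difficulty of meeting the capacities. The closest barrier we know is for vector bin packing, where rounding items to few types loses a factor $d$ in the number of bins (see [9]). It concerns a different objective and does not cover matroids. We know of no earlier lower bound polynomial in $d$ that holds for all slot constructions.

We use several classical ideas. The matroid facts are in [10], and Proposition 1 is a simple analogue of the maximal domain theorem of Gul and Stacchetti [11]. Theorem 2 uses the Gilbert–Varshamov packing argument. Lemmas 2 and 3 are matroid analogues of the Loomis–Whitney inequality [12]. Lemma 3 uses the tensor power trick and is close in spirit to Nayak's bound for random access codes [13]. Our algorithms combine the telescoping argument of [1], [2] with shared random sampling as in [14] and with grouping of vectors as in [15]. The exponent $1/d$ is the familiar rate of vector quantization [16]. The point of Theorem 3 is that no matroid improves on it.

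## 3 A Rounding Framework

### 3.1 A Heterogeneous Cloud Model

Let $M$ be the set of platforms and $J$ the set of VNFs required by all flows. Placing VNF $j$ on platform $i$ costs $c_{ij}\ge0$ and consumes $r_{ij}^k\ge 0$ units of resource $k\in[d]=\{1,\dots,d\}$. We scale every capacity to 1. Some pairs $(i,j)$ may be forbidden, for example because $j$ does not fit on $i$. An instance is *$\rho$-small* if $r_{ij}^k\le\rho$ for all allowed pairs, so $\rho=1$ is the general case.

The relaxed LP, with variables for the allowed pairs, is

$$\min\sum_{i,j}c_{ij}x_{ij}\quad\text{s.t.}\quad \sum_j r^k_{ij}x_{ij}\le1\ \ \forall i,k,\qquad \sum_i x_{ij}=1\ \ \forall j,\qquad x\ge0. \tag{1}$$

We assume that it is feasible. Let $\tilde x$ be an optimal solution, and call $\tilde x_i=(\tilde x_{ij})_{j\in J}$ the *share* of platform $i$. The *load* of a deployment is its largest consumption of any resource on any platform.

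### 3.2 Problem Formulation

For a matroid $\mathcal M$, we write $\operatorname{rk}$ for its rank function and $\operatorname{cl}$ for its closure. For a vector $x$, we write $x(F)=\sum_{y\in F}x_y$. A matroid is *linear* if it is representable over some field. We use four standard facts [10].

- **(F1)** The convex hull of the independent sets is $P(\mathcal M)=\{x\ge0: x(F)\le\operatorname{rk}F\ \ \forall F\}$.
- **(F2)** For nonnegative integer weights $w$, the maximum weight of an independent set, or of a base, is $\sum_{t\ge1}\operatorname{rk}\{y:w(y)\ge t\}$.
- **(F3)** The intersection of two matroid polytopes is integral.
- **(F4)** Transversal matroids are linear. Restrictions and truncations of linear matroids are linear, possibly over a larger field.

**Definition 1.** A *matroid rule* chooses for each platform $i$ a matroid $\mathcal M_i$ on $J$ with $\tilde x_i\in P(\mathcal M_i)$. The choice may be random and may take unlimited time. It may depend on all demands, on all of $\tilde x$ and on the costs on platform $i$, but not otherwise on the costs. The rule returns a cheapest deployment in which every platform receives an independent set.

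By (F3), this deployment costs no more than $\tilde x$. A *linear rule* is a matroid rule that uses only linear matroids.

A *slot rule* splits the masses $\tilde x_{ij}$ into pieces and places them in slots, each of total mass at most 1. A set of VNFs is independent if its members can be matched to distinct slots that contain pieces of them. This is a transversal matroid, and its polytope contains $\tilde x_i$ because the bipartite matching polytope is integral. The offline algorithm of [1] is a slot rule.

The *load factor* of a rule is the supremum of its expected load over $\rho$-small instances with $d$ resources. The infima of the load factor over the three classes satisfy

$$\beta_{\rm mat}(d,\rho)\le\beta_{\rm lin}(d,\rho)\le\beta_{\rm slot}(d,\rho).$$

Our bounds hold however ties between cheapest deployments are broken.

Matroids are the natural limit of the method, because any other downward-closed family can destroy the integrality of the final LP.

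**Proposition 1.** *Let $\mathcal F\subseteq 2^J$ be nonempty and downward closed, but not a matroid. There is a matroid $\mathcal M$ defined by slots such that the polytope $\{x\in\operatorname{conv}\mathcal F:\mathbf 1-x\in P(\mathcal M)\}$ is not integral.*

*Proof.* By the local form of the exchange axiom [10, Ch. 39], there are a set $K$ and distinct $a,b,c\notin K$ such that $\mathcal F$ contains $K+c$ and $K+a+b$, but neither $K+c+a$ nor $K+c+b$. In $\mathcal M$, let $a$ and $b$ share one slot, and give every other VNF its own slot. The point $\mathbf 1_K+\frac12\mathbf 1_{\{a,b,c\}}$ lies in the polytope. If it were a convex combination of integral points, one of them would contain $K+c$. That point would leave both $a$ and $b$ to their common slot, which is impossible. □

### 3.3 Main Result

**Theorem 1.** *Let $d\ge1$ and $0<\rho\le1$.*

*(a) All three of $\beta_{\rm mat},\beta_{\rm lin},\beta_{\rm slot}$ are $\Theta\big(1+d/\ln(2d/\rho)\big)$, with absolute constants.*

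*(b) If $d\to\infty$ and $\ln(1/\rho)=o(d)$, then $\beta_{\rm lin}$ and $\beta_{\rm slot}$ are $(1\pm o(1))\,d/\ln(d/\rho)$.*

*(c) We have*

$$1+\frac{\rho^{1/d}}{600d^2}\le\beta_{\rm mat}\le\beta_{\rm slot}\le1+10d^2\rho^{1/d}.$$

We prove the lower bounds in Section 4 and the upper bounds in Section 5.

## 4 Lower Bound Analysis

### 4.1 Reduction to One Platform

A *profile* is a finite set $\Omega$ of VNFs with rational masses $x_y\in(0,1)$ and nonzero rational demands $r_y\in[0,\rho]^d$, such that $\sum_y x_yr_y^k\in\{0,1\}$ for every $k$. A matroid on $\Omega$ *carries* the profile if its polytope contains $x$. Define

$$W_k(\mathcal M)=\max\Big\{\sum_{y\in I}r^k_y: I\text{ is independent in }\mathcal M\Big\}.$$

We first show that a rule can be forced to output the worst independent set.

**Lemma 1.** *Fix a profile and a probability vector $\pi$ on $[d]$. If $\sum_k\pi_kW_k(\mathcal M)\ge B$ for every matroid carrying the profile, then $\beta_{\rm mat}\ge B$. The same holds for linear matroids and $\beta_{\rm lin}$. The instances used have a feasible deployment and a unique LP optimum.*

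*Proof.* Create a platform 0 on which each $y\in\Omega$ has demand $r_y$ and cost 0. Fix a rational $\rho'\in(0,\rho]$. Give each $y$ a private platform on which it needs $\rho'$ units of resource 1 and nothing else. For this platform, add filler VNFs of cost 0 that use only resource 1, each at most $\rho$ and together exactly $1-\rho'(1-x_y)$. Finally, add one spare platform.

All pairs not yet described are *expensive*: they have demand 0 and a large cost $C$. Placing everything on the spare platform is feasible. We define $d$ instances. In instance $k$, VNF $y$ costs $r_y^k$ on its private platform.

Consider a solution of (1) that uses no expensive pair. The fillers force at least mass $x_y$ of each $y$ onto platform 0. These masses already exhaust every resource that is used there. Since $r_y\ne0$, the mass of $y$ on platform 0 is exactly $x_y$. Hence there is exactly one such solution $\tilde x$, and every other vertex of (1) uses an expensive pair. Choose $C>|\Omega|$ so large that $\tilde x$ is the unique optimum in all $d$ instances.

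The demands, the solution $\tilde x$ and the costs on platform 0 do not depend on $k$. So neither does the distribution of the restriction $\mathcal M=\mathcal M_0|\Omega$, which carries the profile.

The share of the private platform of $y$ equals 1 on its fillers and is positive on $y$. By (F1), the fillers and $y$ are together independent there. Thus every independent set $I$ of $\mathcal M$ extends to an admissible deployment without expensive pairs. In instance $k$ this deployment costs $\sum_{y\notin I}r_y^k<C$.

Every cheapest admissible deployment therefore avoids expensive pairs and consumes exactly $W_k(\mathcal M)$ units of resource $k$ on platform 0. Since $\sum_k\pi_k\mathbb E W_k(\mathcal M)\ge B$, some instance has expected load at least $B$. □

As an illustration, let $d\ge2$ and choose rationals $\rho\ge\sigma_1>\dots>\sigma_N>0$ with sum $d$. Let VNF $(t,k)\in[N]\times[d]$ have mass $1/d$ and need $\sigma_t$ units of resource $k$ only. The average function produces the slots $\{t\}\times[d]$, so $W_k=d$. The rule of [1] thus has load factor at least $d$ for arbitrarily small VNFs.

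The remaining profiles have a common form. The ground set is $\Omega=\Omega_1\times\dots\times\Omega_h$, with a product probability measure $\mu=\mu_1\times\dots\times\mu_h$ of full support. The masses are $x=N\mu$ for an integer $N$. A *slice* is a set

$$S_{p,a}=\{y\in\Omega:y_p=a\}.$$

Truncating a carrying matroid to rank $N$ keeps $x$ in its polytope and does not increase any $W_k$. We may therefore assume that

$$\operatorname{rk}\Omega=N,\qquad \operatorname{rk}F=\operatorname{rk}(\operatorname{cl}F)\ge N\mu(\operatorname{cl}F)\quad\forall F\subseteq\Omega. \tag{2}$$

### 4.2 Arbitrary Matroids and Many Resources

**Theorem 2.** *Let $h=\lceil8\ln(4d/\rho)\rceil$ and $n=\lfloor d/h\rfloor$. If $n\ge2$, then $\beta_{\rm mat}(d,\rho)\ge n/8$.*

*Proof.* Index $hn$ of the resources by $[h]\times[n]$. Let $\mu$ be uniform on $\Omega=[n]^h$, and let $N=n\lceil1/\rho\rceil\le 2d/\rho$. VNF $y$ needs $n/N\le\rho$ units of each resource $(p,y_p)$ and nothing else. Each indexed resource has fractional load 1. Also,

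$$Ne^{-h/8}\le\tfrac12, \tag{3}$$

so $x_y=Nn^{-h}<1$. Fix a matroid satisfying (2). Since $W_{(p,a)}=(n/N)\operatorname{rk}S_{p,a}$, it suffices by Lemma 1 to show that the average slice has rank at least $N/8$.

For $v\in\Omega$, let $\Gamma(v)$ be the set of points that agree with $v$ in at least $h/4$ positions. We claim that, for independent uniform $y$ and $v$,

$$\Pr[y\in\operatorname{cl}\Gamma(v)]\ge\tfrac12. \tag{4}$$

Draw independent uniform points $v^0,v^1$. For $s\in\{0,1\}^h$, define $y(s)$ by $y(s)_p=v_p^{s_p}$, and let $\bar s$ be the complement of $s$. Call $s$ *isolated* if $y(s)\notin\operatorname{cl}\Gamma(y(\bar s))$.

Take a maximal set $Q$ of isolated strings with pairwise Hamming distances at least $h/4$. If $s,s'\in Q$ are distinct, then $s'$ agrees with $\bar s$ in at least $h/4$ positions, so $y(s')\in\Gamma(y(\bar s))$. Hence each point $y(s)$, $s\in Q$, lies outside the closure of the others. These points are distinct and independent, so $|Q|\le N$.

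By maximality, every isolated string is at distance less than $h/4$ from a member of $Q$. By Hoeffding's inequality, each member accounts for at most $e^{-h/8}2^h$ strings. By (3), at most half of all strings are isolated. For each fixed $s$, the points $y(s)$ and $y(\bar s)$ are independent and uniform. Averaging over $s$ proves (4).

Now (2) and (4) give $\mathbb E_v\operatorname{rk}\Gamma(v)\ge N/2$. Each element of a basis of $\Gamma(v)$ lies in at least $h/4$ of the slices $S_{p,v_p}$. Therefore

$$\sum_{p=1}^h\operatorname{rk}S_{p,v_p}\ge\frac h4\operatorname{rk}\Gamma(v).$$

Taking expectations shows that the average slice has rank at least $N/8$. □

### 4.3 Arbitrary Matroids and Few Resources

The next lemma says that the slices cannot have small rank in all directions at once.

**Lemma 2.** *Let $\mathcal M$ be a matroid of rank at most $N$ on a finite product space $(\Omega,\mu)$ with $h$ factors and full support. Suppose that every set of measure at least $1/2$ has rank at least $R>0$. Let $b_p=\mathbb E_{a\sim\mu_p}\operatorname{rk}S_{p,a}$. Then*

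$$\prod_{p=1}^h\frac{R}{2hb_p}\le4N.$$

*Proof.* Each $b_p$ is positive because $\operatorname{rk}\Omega>0$. Put $q_p=\lceil R/(2hb_p)\rceil$, and draw independent samples $a_{p,1},\dots,a_{p,q_p}$ from each $\mu_p$. For $s\in\prod_p[q_p]$, define

$$y(s)=(a_{1,s_1},\dots,a_{h,s_h}),\qquad U(s)=\bigcup_p\bigcup_{t\ne s_p}S_{p,a_{p,t}}.$$

We have $\mathbb E\operatorname{rk}U(s)\le\sum_p(q_p-1)b_p\le R/2$. So with probability at least $1/2$, the rank of $U(s)$ is below $R$, and then $\mu(\operatorname{cl}U(s))<1/2$. The point $y(s)$ has law $\mu$ and is independent of $U(s)$. Hence $y(s)\notin\operatorname{cl}U(s)$ with probability at least $1/4$. Call $s$ *good* in this case.

The set $U(s)$ contains $y(s')$ for every $s'\ne s$. The points with good indices are therefore distinct and independent, and there are at most $N$ of them. Taking expectations gives $\frac14\prod_pq_p\le N$. □

**Theorem 3.** *For all $d$ and $\rho$, we have $\beta_{\rm mat}(d,\rho)\ge1+\rho^{1/d}/(600d^2)$.*

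*Proof.* Let $N=\lceil2/\rho\rceil$ and $L=\lfloor10d(4N)^{1/d}\rfloor+1$. Let $\mu$ be uniform on $\Omega=[L]^d$, so that $x_y=N/L^d<1$. Define

$$w_k(y)=y_k\quad(k<d),\qquad w_d(y)=y_d+\sum_{k<d}(L+1-y_k).$$

The demands are $r_y^k=w_k(y)/(w_k\cdot x)$. The maximum of $w_k$ is less than twice its mean, so $r_y^k\le2/N\le\rho$.

Fix a matroid satisfying (2). Since $x(\Omega)=N$, the vector $x$ is a convex combination of bases. For a base $B$, put

$$\Delta_k(B)=w_k(B)-w_k\cdot x,\qquad e_k=\max_B\Delta_k(B)\ge0.$$

We claim that $\sum_ke_k>N/4$. Suppose otherwise. We construct a matroid that contradicts Lemma 2.

*Step 1. Passing to a Face.* Let $z(y)=y_d$. The function $\sum_kw_k-z$ is constant, so every base satisfies

$$\sum_k\Delta_k(B)=z(B)-z\cdot x. \tag{5}$$

Let $A_t=\{y:y_d\ge t\}$, with $A_{L+1}=\emptyset$. By (F2) and (5),

$$\sum_{t=1}^L\big(\operatorname{rk}A_t-x(A_t)\big)=\max_Bz(B)-z\cdot x\le N/4,$$

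and every summand is nonnegative. Define $\mathcal M'=\bigoplus_{t=1}^L(\mathcal M|A_t)/A_{t+1}$. Its bases are the bases of $\mathcal M$ that maximize $z$. Its rank function satisfies

$$\begin{aligned}\operatorname{rk}'F&=\sum_t\big[\operatorname{rk}((F\cap A_t)\cup A_{t+1})-\operatorname{rk}A_{t+1}\big]\\&\ge x(F)-\sum_t\big[\operatorname{rk}A_{t+1}-x(A_{t+1})\big]\ \ge\ x(F)-N/4.\end{aligned}$$

So Lemma 2 applies to $\mathcal M'$ with $R=N/4$.

*Step 2. Bounding the Slices.* The slices in direction $d$ are the summands of $\mathcal M'$, so $b_d=N/L$. Now let $k<d$. For a base $B$ of $\mathcal M'$, the right side of (5) is nonnegative. Hence

$$e_k-N/4\le-\sum_{l\ne k}e_l\le\Delta_k(B)\le e_k.$$

Thus $w_k$ varies by at most $N/4$ over the bases of $\mathcal M'$. Apply (F2) to the weights $y_k$ and $L+1-y_k$, and then use submodularity:

$$\begin{aligned}\frac N4&\ge\sum_{t=1}^L\big[\operatorname{rk}'\{y_k\ge t\}+\operatorname{rk}'\{y_k\le t\}\big]-N(L+1)\\&\ge\sum_{t=1}^L\big[\operatorname{rk}'S_{k,t}+N\big]-N(L+1)\ =\ Lb_k-N.\end{aligned}$$

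So $b_k\le5N/(4L)$ in every direction. Lemma 2 gives $(L/(10d))^d\le4N$, contrary to the choice of $L$. This proves the claim.

*Step 3. Bounding the Load.* We have $W_k=1+e_k/(w_k\cdot x)$ and $\sum_kw_k\cdot x\le dN(L+1)$. Take $\pi_k$ proportional to $w_k\cdot x$. Since $L+1\le12d(4N)^{1/d}$ and $4N\le12/\rho$,

$$\sum_k\pi_kW_k\ge1+\frac1{4d(L+1)}\ge1+\frac{(\rho/12)^{1/d}}{48d^2}\ge1+\frac{\rho^{1/d}}{600d^2}.$$

Lemma 1 completes the proof. □

### 4.4 The Leading Constant for Linear Matroids

For linear matroids, tensor powers remove the constants from Lemma 2.

**Lemma 3.** *A linear matroid on a product space that satisfies (2) also satisfies*

$$\sum_{p=1}^h\mathbb E_{a\sim\mu_p}\ln\frac N{\operatorname{rk}S_{p,a}}\le\ln N.$$

*Proof.* All slices have positive rank by (2). Put $\eta_p=\mathbb E_{a\sim\mu_p}\ln\operatorname{rk}S_{p,a}$. Represent the matroid by vectors $v_y$. For an integer $t$, the vectors $v_{y^1}\otimes\dots\otimes v_{y^t}$ define a matroid of rank $N^t$ on $\Omega^t$. Products of independent sets are independent in it. By (F1), its polytope contains $N^t\mu^t$.

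View $\Omega^t$ as $\prod_p\Omega_p^t$. The slice in direction $p$ at $(a_1,\dots,a_t)$ has rank $\prod_{l}\operatorname{rk}S_{p,a_l}$. Fix $\varepsilon>0$, and let $T_p\subseteq\Omega_p^t$ consist of the tuples for which this rank is at most $e^{t(\eta_p+\varepsilon)}$. By the law of large numbers, $\prod_pT_p$ has measure at least $1/2$ for large $t$.

Restrict the matroid to $\prod_pT_p$ and condition the measure on this set. The result is again a product space. A set of conditional measure at least $1/2$ has original measure at least $1/4$, and so has rank at least $N^t/4$. Lemma 2 gives

$$\prod_p\frac{N^t}{8h\,e^{t(\eta_p+\varepsilon)}}\le4N^t.$$

Take logarithms, divide by $t$, and let $t\to\infty$ and then $\varepsilon\to0$. □

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is an integer $L$ with the following property. Let $N=\lceil Ld/\rho\rceil$, $h=\lceil\ln N\rceil$ and $n=\lfloor d/h\rfloor$. If $n\ge3$, then $\beta_{\rm lin}(d,\rho)\ge(1-\varepsilon)n$.*

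*Proof.* Let $\mathsf H$ denote entropy in nats. The geometric distribution on the positive integers with mean $m$ has $e^{\mathsf H}/m=(m/(m-1))^{m-1}$, which tends to $e$. By truncation and rational approximation, there is a rational distribution $\nu$ with support $[L]$, for some $L\ge2$, whose mean $m$ satisfies

$$e^{\mathsf H(\nu)-1}\ge(1-\varepsilon)m.$$

Index $hn$ of the resources by $[h]\times[n]$. Let $\Omega_p=[n]\times[L]$, with the first component uniform and the second independently distributed as $\nu$. Put $\sigma=n/(Nm)$. A VNF $y$ with $y_p=(a,\ell)$ needs $\sigma\ell$ units of resource $(p,a)$ and none of the other resources $(p,a')$. Each indexed resource has fractional load 1. Moreover, $\sigma L\le\rho$ and $x_y\le N3^{-h}<1$.

Fix a linear matroid satisfying (2). Let $g_\ell$ be the average of $\operatorname{rk}S_{p,(a,\ell)}/N$ over all $(p,a)$. Lemma 3 and Jensen's inequality give

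$$\sum_\ell\nu_\ell\ln(1/g_\ell)\le(\ln N)/h\le1.$$

By Jensen's inequality again,

$$\ln\sum_\ell g_\ell\ge\sum_\ell\nu_\ell\ln(g_\ell/\nu_\ell)\ge\mathsf H(\nu)-1.$$

By (F2), $W_{(p,a)}\ge\sigma\sum_\ell\operatorname{rk}S_{p,(a,\ell)}$. The average of $W_{(p,a)}$ is therefore at least

$$\sigma N\sum_\ell g_\ell\ge\frac nm\,e^{\mathsf H(\nu)-1}\ge(1-\varepsilon)n.$$

Lemma 1 completes the proof. □

## 5 Matching Offline Algorithms

We now construct the slots. Fix one platform and write $x_j$ for its masses and $r_j$ for its demand vectors. By (1),

$$\sum_jx_jr_j^k\le1\quad\forall k,\qquad\sum_jx_j\|r_j\|_1\le d. \tag{6}$$

VNFs with zero demand get their own slots and are ignored below. To *pack* a list is to fill slots in list order, splitting masses when needed, so that only the last slot can be partly filled. The *envelope* of a slot is the coordinatewise maximum of the demand vectors in it. The consumption of any matching is at most the sum of the envelopes, so we bound this sum.

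### 5.1 An Algorithm for Many Resources

Let $D=d/\rho$ be sufficiently large. Set

$$\Lambda=\ln D,\qquad A=\rho\Lambda^2,\qquad K=D/\Lambda^5,\qquad H=D/\Lambda^8,\qquad T=\lceil H\Lambda\rceil,$$

$$B^*=1+\frac d\Lambda\Big(1+\frac{9\ln\Lambda}\Lambda\Big).$$

**Algorithm 1.** Slots from Random Envelopes

*Step 1. Separating Heavy VNFs.* Pack the VNFs with $\|r_j\|_1>A$ in any order.

*Step 2. Forming Batches.* Sort the others by nonincreasing $\|r_j\|_1$. Cut the list into batches of mass $K$, of which the last may be lighter. Treat the pieces of a split VNF as separate VNFs. Let $a_b$ be the largest norm in batch $b$.

*Step 3. Forming Classes.* Independently for each batch $b$, draw vectors $u_1,\dots,u_T$ whose coordinates are independent exponential variables of mean $a_b/\ln H$. Put each VNF $j$ of the batch in the class of the first vector with $u_t\ge r_j$ coordinatewise. If there is none, put it in the batch's residual class. Pack each class separately.

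*Step 4. Checking.* If the sum of the envelopes exceeds $B^*$ in some resource, repeat Step 3.

**Theorem 5.** *There is an absolute constant $D_0$ such that, for $d/\rho\ge D_0$, each trial of Algorithm 1 succeeds with probability at least $1/2$. In particular, $\beta_{\rm slot}(d,\rho)\le B^*$ in this range.*

*Proof.* By (6), the heavy VNFs have mass at most $d/A$. In each resource, their slots contribute at most

$$\rho(d/A+1)=d/\Lambda^2+d/D.$$

Each batch after the first follows a full batch whose norms are at least as large. Hence

$$\sum_bKa_b\le KA+d=(1+\Lambda^{-3})d\le2d. \tag{7}$$

Every coordinate of an envelope in batch $b$ is at most $a_b$. Each batch has at most $T+1$ partly filled slots. By (7), these contribute at most $2d(T+1)/K=O(d/\Lambda^2)$ in total.

A vector drawn for batch $b$ dominates $r_j$ with probability $\exp(-\|r_j\|_1\ln H/a_b)\ge1/H$. So $j$ is residual with probability at most $e^{-T/H}\le1/D$. By (7) and Markov's inequality, the full residual slots contribute at most $8d/D$ to every resource, except with probability $1/4$.

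It remains to bound the full slots of the other classes. For the analysis, extend each sequence $u_t$ indefinitely, and write the first vector that dominates $r_j$ as $r_j+\xi_j$. By memorylessness, each $\xi_j^k$ is exponential with mean $a_b/\ln H$. The number of full slots in a class is at most its mass. In resource $k$, these slots therefore contribute at most

$$\sum_jx_j(r_j^k+\xi_j^k)\le1+Z_k,\qquad Z_k=\sum_jx_j\xi_j^k,$$

where the sums run over the VNFs in the batches.

Put $m_b=Ka_b/\ln H$, $m^*=KA/\ln H$ and $\theta=1/(\Lambda m^*)$, so that $\theta m_b\le1/\Lambda$. The variables $\xi_j^k$ within a batch need not be independent. But the batch has mass at most $K$, so convexity of the exponential gives

$$\mathbb E\exp\Big(\theta\sum_{j\in b}x_j\xi_j^k\Big)\le\frac1{1-\theta m_b}\le\exp\frac{\theta m_b}{1-1/\Lambda}.$$

Different batches are independent. By Markov's inequality, except with probability $1/(4d)$,

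$$Z_k\le\frac{\sum_bm_b}{1-1/\Lambda}+\Lambda m^*\ln(4d)\le\frac d{\ln H}\big(1+O(1/\Lambda)\big).$$

The last step uses (7), $KA=d/\Lambda^3$ and $\ln(4d)\le2\Lambda$.

All these bounds hold together with probability at least $1/2$. Since $\ln H=\Lambda-8\ln\Lambda$, the envelopes then sum to at most

$$1+\frac d\Lambda\Big(1+\frac{(8+o(1))\ln\Lambda}{\Lambda}\Big)$$

in every resource. This is at most $B^*$ for large $D$. □

The expected running time is polynomial in the input size and $1/\rho$, counting each real arithmetic operation and each exponential sample as one step. We have not tried to make $D_0$ small.

### 5.2 An Algorithm for Few Resources

**Algorithm 2.** Slots from a Grid

*Step 1. Separating Scales.* For $s=\rho,\rho/2,\rho/4,\dots$, collect the VNFs with $s/2<\|r_j\|_\infty\le s$, skipping empty scales.

*Step 2. Forming Cells.* At scale $s$, divide $[0,s]$ into $q_s=\lfloor s^{-1/d}\rfloor$ equal intervals. Group the VNFs into at most $q_s^{d-1}$ cells, according to the intervals that contain their first $d-1$ demands.

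*Step 3. Packing.* Sort each cell by nonincreasing $r_j^d$ and pack it.

**Theorem 6.** *Algorithm 2 is a deterministic polynomial-time slot rule with load factor at most $1+10d^2\rho^{1/d}$.*

*Proof.* Fix a resource $k$ and a cell at scale $s$. The first slot contributes at most $s$. Every later slot follows a full slot, and its envelope in resource $k$ is at most $r_j^k+s/q_s$ for every $j$ in that full slot. This follows from the grid if $k<d$ and from the sorting if $k=d$. Averaging over the full slot and summing, the cell contributes at most

$$s+\sum_{j\text{ in the cell}}x_j(r_j^k+s/q_s).$$

By (6), scale $s$ has mass at most $2d/s$. Using $s^{-1/d}/2\le q_s\le s^{-1/d}$ and $1-2^{-1/d}\ge1/(2d)$, the total is at most

$$1+\sum_s\Big(sq_s^{d-1}+\frac{2d}{q_s}\Big)\le1+(4d+1)\sum_ss^{1/d}\le1+10d^2\rho^{1/d}.\qquad\square$$

We can now combine the bounds.

*Proof of Theorem 1.* Part (c) is Theorems 3 and 6. The lower bound in (a) follows from Theorem 2, together with $\beta_{\rm mat}\ge1$ when $n<2$. The upper bound follows from Theorem 5 if $d/\rho\ge D_0$. Otherwise $d<D_0$, and Theorem 6 gives a constant.

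Under the assumptions of (b), $d/\ln(d/\rho)\to\infty$. Theorem 5 then gives the upper bound. For each fixed $\varepsilon$, the integer $n$ in Theorem 4 is $(1-o(1))\,d/\ln(d/\rho)$. Letting $\varepsilon\to0$ gives the lower bound. □

## 6 Conclusion

We determined the best load factor of slot and matroid rounding for MVDP up to an absolute constant, when each platform chooses its matroid without seeing the costs elsewhere. With slots or linear matroids, the factor $d+1$ can be lowered to $(1+o(1))\,d/\ln d$ and no further. With a fixed number of resources, the best overbooking has order $\rho^{1/d}$, even with arbitrary matroids.

The leading constant for nonlinear matroids remains open. Our proof of Lemma 3 uses tensor products, which general matroids need not have [17]. Extending that lemma to all matroids would extend Theorem 1(b) to $\beta_{\rm mat}$.
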